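\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Ct}{{\mathcal C}^{(2)}}

\begin{document}
\title{Mixed growth and nearly linear convergence of subgradient methods with prescribed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
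\maketitle

\begin{abstract}
Near a typical minimizer, a nonsmooth function grows sharply along one subspace and quadratically along its complement. Fast methods for such functions, like those based on Goldstein subgradients, choose their steps adaptively. We show that a linear recursion with coefficients fixed in advance suffices. We assume a condition that we call mixed growth, known bounds on its constants, and an initial point near the minimizer. The subgradient method, modified by a weak repulsion from an anchor that is reset on schedule, then reaches accuracy $\epsilon$ in $\mbox{O}(\log^2(1/\epsilon))$ subgradient calls, independent of dimension. Mixed growth holds at the local minimizers of almost every linear perturbation of a locally Lipschitz semi-algebraic function. It also holds for Clarke regular piecewise twice continuously differentiable functions at nondegenerate minimizers with quadratic growth, even Goldstein flat ones. Under mixed growth, no deterministic first-order method, adaptive or not, has a dimension-free bound of smaller order.
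\end{abstract}
\medskip

\noindent{\bf Key words:} subgradient method, nearly linear convergence, Goldstein subgradients, quadratic growth, piecewise smooth, oracle complexity
\medskip

\noindent{\bf AMS Subject Classification:} 90C56, 49J52, 65Y20, 90C60

\section{Introduction: growth and prescribed steps}

Consider a locally Lipschitz function $f$ on a Euclidean space $\X$, with Clarke subdifferential $\partial f$ and a local minimizer $\bar x$. The simplest algorithms for finding $\bar x$ have the form
\begin{equation} \label{prescribed}
x_k ~=~ x_0-\sum_{j<k}h_{kj}v_j, \qquad v_j\in\partial f(x_j),
\end{equation}
for scalars $h_{kj}$ chosen before the run begins. We say that such a method has {\em prescribed coefficients}. The subgradient method with a step size schedule is an example, as are the usual momentum methods. These algorithms evaluate no function values and make no decisions.

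Prescribed coefficients give linear convergence in two classical cases. If $f$ is $\Ct$-smooth and has {\em quadratic growth}, meaning
\begin{equation} \label{qg}
f(x)-f(\bar x) ~\ge~ \gamma|x-\bar x|^2 \quad\mbox{for some $\gamma>0$ and all $x$ near $\bar x$},
\end{equation}
then a small constant step size works. If instead $f$ is convex and grows sharply, in proportion to $|x-\bar x|$, then geometrically decaying step sizes work \cite{goffin}. Typical nonsmooth minimizers combine the two kinds of growth, and the two step size rules conflict.

\begin{exa}[No step size schedule is fast] \label{model} \mbox{} \\
{\rm
For $\lambda>0$, define $f\colon\R^2\to\R$ by
\[
f(y,w) ~=~ \frac{\lambda}{2}y^2+|w|.
\]
Fix step sizes $\alpha_k>0$, and run the subgradient method from a point with $y_0\ne0$, using subgradients whose second component is $\pm1$. Suppose that the errors $f(y_k,w_k)$ are summable. Then so are the step sizes, because $\alpha_k\le|w_k|+|w_{k+1}|$. But $y_k=y_0\prod_{j<k}(1-\lambda\alpha_j)$ can then tend to zero only if some factor vanishes. Hence, for all but countably many $\lambda$, the errors are not even summable.
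}
\end{exa}

The fast methods that we know of resolve this conflict adaptively. One family uses {\em Goldstein subgradients} \cite{goldstein}, which are convex combinations of subgradients at nearby points. The INGD method of \cite{ingd} builds them through shortest-vector computations and descent tests. Davis and Jiang \cite{dj} refined that approach into a randomized method that locally reaches accuracy $\epsilon$ in $\mbox{O}(\log^3(1/\epsilon))$ oracle calls, independent of dimension, assuming quadratic growth and a suitable active manifold. Kong and Lewis \cite{kl} related such behavior to a growth property of Goldstein subgradients, whose failure Lewis and Pirani \cite{lp} call {\em Goldstein flatness}. The latter paper rules out flatness for several classes of piecewise smooth functions. It also exhibits simple flat functions, where averaging gradients over a small ball erases the slope, and where restarted INGD is slow in experiments. A second family consists of bundle methods. These converge linearly on convex piecewise smooth functions with quadratic growth \cite{zs,lz}, by solving quadratic programs, at rates that depend on the number of pieces.

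The examples in \cite{lp} show that an average of subgradients is only as good as its sample points and weights. We ask whether a good average can be produced with no adaptivity at all. It can, by the iteration
\begin{equation} \label{repel}
z_{j+1} ~=~ z_j-\alpha v_j+\theta(z_j-z_0), \qquad v_j\in\partial f(z_j),
\end{equation}
where $\theta$ is a small positive constant. The last term pushes the iterate {\em away} from the anchor $z_0$. In directions of sharp growth, the subgradients overpower this push. In the remaining directions it amplifies a tiny drift exponentially, so that $\mbox{O}(\log(1/\alpha))$ iterations accomplish a gradient step of constant size. We then reset the anchor and reduce $\alpha$.

\subsection*{Contributions}
We introduce a condition, {\em mixed growth}, that requires neither convexity nor an active manifold. It follows from the assumptions of \cite{dj}. It also holds for Clarke regular piecewise $\Ct$ functions at all nondegenerate minimizers with quadratic growth, including a flat example from \cite{lp}.

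Our main result, Theorem \ref{main}, shows that under mixed growth the restarted iteration (\ref{repel}) converges locally at the rate $\exp(-c\sqrt k)$. The constant $c$ depends only on a condition number. This lowers the complexity in \cite{dj} from $\log^3(1/\epsilon)$ to $\log^2(1/\epsilon)$, on a larger class of functions, by a deterministic method of the form (\ref{prescribed}) that stores two points. Unlike the method of \cite{dj}, it needs bounds on the problem constants. Corollary \ref{universal} removes that need, at a small cost in the rate, with coefficients that depend only on the total number of steps. For convex functions the corollary is global.

Theorem \ref{lower} shows that the order $\log^2(1/\epsilon)$ is optimal among dimension-free bounds for {\em all} deterministic first-order methods. The hard instance is just the sum of a smooth strongly convex function and a seminorm, both well conditioned. Finally, we show that absence of Goldstein flatness cannot substitute for nondegeneracy: on a degenerate function covered by the main theorem of \cite{lp}, prescribed coefficients can guarantee only polynomial convergence.

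Our numerical constants are very conservative, and we make no claim about practical performance. We also do not address the question in \cite{lp} about INGD itself.

Several of our ideas have precedents. Extrapolating along the floor of a valley goes back to the ravine method \cite{gt}. For smooth problems with separated scales, a logarithmic number of short steps can stabilize a long one \cite{gk,kelner}. Iteration (\ref{repel}) reverses the sign of Halpern's anchor term \cite{halpern}, and for $f(w)=|w|$ it is essentially the beta-encoder of analog-to-digital conversion \cite{beta}. The splitting of the space comes from $\cV\cU$-theory \cite{los}. Closest is the tangent step of \cite{dj}, which shrinks the normal part of a Goldstein subgradient geometrically, using adaptive weights, in a region with the same parabolic scaling as ours.

\subsection*{Organization}
Section \ref{sec-mixed} defines mixed growth, and Section \ref{sec-verify} establishes it for three classes of functions. Section \ref{sec-cycle} analyzes one cycle of iteration (\ref{repel}), and Section \ref{sec-main} deduces the main result. Section \ref{sec-lower} proves the matching lower bound. Section \ref{sec-limits} describes two limitations of prescribed coefficients. Two proofs are deferred to appendices.

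\section{Mixed growth} \label{sec-mixed}

Given an orthogonal decomposition $\X=\cU\oplus\cV$, we denote the components of a vector $v$ by $v_\cU$ and $v_\cV$. Throughout, we write points in the form
\[
x ~=~ \bar x+y+w \qquad (y\in\cU,~w\in\cV),
\]
and measure their proximity to $\bar x$ by
\[
\rho(x) ~=~ \big(|y|^2+|w|\big)^{1/2}.
\]
Notice that $|x-\bar x|\le\rho(x)$ whenever $\rho(x)\le1$. For the Clarke calculus we refer to \cite{clarke}.

\begin{defn} \label{def-mixed}
{\rm
A locally Lipschitz function $f\colon\X\to\R$ has {\em mixed growth} at $\bar x$, with constants $0<\kappa\le L$ and radius $\bar\rho>0$, if there exist an orthogonal decomposition $\X=\cU\oplus\cV$ and a number $\sigma\in\{1,2\}$ such that, whenever $\rho(x)\le\bar\rho$ and $v\in\partial f(x)$,
\begin{gather}
|v_\cU|\le L\rho(x), \qquad |v_\cV|\le L, \label{size}\\
\ip{v}{y+\sigma w} ~\ge~ \kappa\rho(x)^2. \label{aim}
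\end{gather}
The {\em condition number} is $\chi=L/\kappa$.
}
\end{defn}

Our algorithm will not know $\cU$, $\cV$ or $\sigma$. The definition remains satisfied if we decrease $\kappa$ or increase $L$. The next result explains the name.

\begin{prop} \label{values}
Under mixed growth, every point $x$ with $\rho(x)\le\bar\rho$ satisfies
\[
\frac{\kappa}{2}\rho(x)^2 ~\le~ f(x)-f(\bar x) ~\le~ 2L\rho(x)^2.
\]
\end{prop}

\pf
On the segment $[\bar x,x]$ we have $\rho\le\rho(x)$, so the upper bound follows from (\ref{size}) and the mean value theorem. For the lower bound, consider the path $x(t)=\bar x+ty+t^\sigma w$, which satisfies $t\rho(x)\le\rho(x(t))\le\rho(x)$ for $0<t\le1$. For almost every $t$, the derivative of $f(x(t))$ equals $t^{-1}\ip{v}{ty+\sigma t^\sigma w}$ for some $v\in\partial f(x(t))$. By (\ref{aim}), this is at least $\kappa t\rho(x)^2$. Now integrate.
\finpf

\section{Verifying mixed growth} \label{sec-verify}

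For convex functions, Proposition \ref{values} has a converse, so mixed growth is a property of function values alone.

\begin{prop}[Convex functions] \label{convex}
Suppose that $f$ is convex, and that for some orthogonal decomposition and constants $0<\kappa\le K$ and $\rho_0>0$,
\[
\kappa\rho(x)^2 ~\le~ f(x)-f(\bar x) ~\le~ K\rho(x)^2 \qquad\mbox{whenever}~\rho(x)\le\rho_0.
\]
Then $f$ has mixed growth at $\bar x$, with constants $\kappa$ and $4K$ and radius $\rho_0/2$.
\end{prop}

\pf
Any $v\in\partial f(x)$ satisfies $\ip{v}{x-\bar x}\ge f(x)-f(\bar x)$, which gives (\ref{aim}) with $\sigma=1$. Take $r>0$ with $\rho(x)\le r\le\rho_0/2$. For unit vectors $e\in\cU$ and $e'\in\cV$, the subgradient inequality and the bound $f(x)\ge f(\bar x)$ show
\[
r\ip{v}{e} \le K\rho(x+re)^2 \le 4Kr^2, \qquad
r^2\ip{v}{e'} \le K\rho(x+r^2e')^2 \le 2Kr^2.
\]
Taking the infimum over $r$ proves (\ref{size}).
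\finpf

\begin{exa}[Mixed growth with Goldstein flatness] \label{flat} \mbox{} \\
{\rm
The convex function
\[
f(y,w) ~=~ \max\{y^2+w^2,\,2|w|\}
\]
is Goldstein flat at the origin, and restarted INGD is observed to be slow on it \cite[Example 4.7]{lp}. Since $\frac12\rho^2\le f\le2\rho^2$ when $\rho\le1$, it has mixed growth.
}
\end{exa}

As in \cite{lp}, we call $f$ {\em piecewise $\Ct$} at $\bar x$ if, at each nearby point, it agrees with some member of a fixed finite family of $\Ct$-smooth functions $f_i$. The minimizer $\bar x$ is {\em nondegenerate} if $0\in\mbox{ri}\,\partial f(\bar x)$. The next result needs no independence or regularity property of the gradients $\nabla f_i(\bar x)$.

\begin{prop}[Piecewise smooth functions] \label{piecewise}
Suppose that a continuous function $f$ is piecewise $\Ct$ at $\bar x$ and has quadratic growth there. Let $\cV$ be the span of $\partial f(\bar x)$, and suppose, for some $\mu>0$, that
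\begin{equation} \label{sharp}
f(\bar x+w) ~\ge~ f(\bar x)+\mu|w| \qquad\mbox{for all small}~w\in\cV.
\end{equation}
Then $f$ has mixed growth at $\bar x$. Condition (\ref{sharp}) holds in particular if $f$ is Clarke regular at $\bar x$ and $\bar x$ is nondegenerate.
\end{prop}

\pf
Assume $\bar x=0$ and $f(0)=0$. By \cite[Propositions 4.2 and 4.4]{lp}, $f$ is Lipschitz near $0$, and at each nearby point $x$ of differentiability some index $i$ satisfies $f(x)=f_i(x)$ and $\nabla f(x)=\nabla f_i(x)$. On a small enough neighborhood, every index arising in this way does so at points arbitrarily close to $0$. For such an index, $f_i(0)=0$, and the vector $a_i=\nabla f_i(0)$ lies in $\partial f(0)\subset\cV$. Hence, for some constant $C$,
\[
|v_\cU| ~\le~ C|x|
\]
for all gradients $v=\nabla f(x)$ near $0$. Taking limits and convex combinations extends this bound to all $v\in\partial f(x)$, proving (\ref{size}).

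The mean value theorem on the segment $[w,x]$ now gives $f(x)\ge\mu|w|-C|x|^2$. Together with (\ref{qg}), this shows $f(x)\ge\kappa\rho(x)^2$ near $0$, for some $\kappa>0$. Since $|y|\le\rho(x)$ and $|w|\le\rho(x)^2$, Taylor expansion yields
\[
\ip{\nabla f_i(x)}{y+2w} ~=~ 2\ip{a_i}{w}+\ip{\nabla^2f_i(0)y}{y}+\mbox{o}(\rho(x)^2) ~=~ 2f_i(x)+\mbox{o}(\rho(x)^2).
\]
Thus (\ref{aim}) holds with $\sigma=2$ for all gradients near $0$, and hence for all subgradients.

In the regular case, $f'(0;\cdot)$ is the support function of $\partial f(0)$, so nondegeneracy makes it positive on the unit sphere of $\cV$. Since $f$ is Lipschitz, its difference quotients converge uniformly on that sphere, and (\ref{sharp}) follows.
\finpf

Maxima of finitely many $\Ct$ functions, and more generally continuous fully amenable functions, are Clarke regular and piecewise $\Ct$. For them, nondegeneracy and quadratic growth therefore suffice.

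Our third class is that of \cite{dj}. For a manifold $\M$, we denote the nearest-point map by $P_\M$, the projection onto the tangent space at $p$ by $P_{T(p)}$, and the Riemannian gradient by $\nabla_\M f$.

\begin{prop}[Active manifolds] \label{manifold}
Suppose that a locally Lipschitz function $f$ has quadratic growth at $\bar x$, and that its restriction to a $\Ct$-manifold $\M$ containing $\bar x$ is $\Ct$-smooth. Suppose also, for some constants $C,\mu>0$, that
\[
|P_{T(p)}v-\nabla_\M f(p)| \le C|x-p| \qquad\mbox{and}\qquad \ip{v}{x-P_\M(x)} \ge \mu|x-P_\M(x)|
\]
for all $x\in\X$ and $p\in\M$ near $\bar x$ and all $v\in\partial f(x)$. Then $f$ has mixed growth at $\bar x$.
\end{prop}

\pf
See Appendix \ref{app-manifold}.
\finpf

These hypotheses follow from Assumption A of Davis and Jiang \cite[Section 3]{dj}. They prove that, if $f$ is locally Lipschitz and semi-algebraic, then for almost every $c\in\X$ that assumption holds at every local minimizer of $f+\ip{c}{\cdot}$. Mixed growth is therefore generic in the same sense.

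\section{Repelled subgradient steps} \label{sec-cycle}

Fix constants $0<\kappa\le L$, let $\chi=L/\kappa$, and define
\begin{equation} \label{parameters}
\theta=\frac{1}{2^{23}\chi^6}, \qquad \eta=\frac{1}{2^{12}\kappa\chi^4}, \qquad q=1-\kappa\eta.
\end{equation}
Solving the recursion (\ref{repel}) gives
\begin{equation} \label{unrolled}
z_j ~=~ z_0-\alpha\sum_{i<j}(1+\theta)^{j-1-i}v_i.
\end{equation}
The total weight on the subgradients in this formula is
\[
h_j ~=~ \frac{\alpha}{\theta}\big((1+\theta)^j-1\big).
\]

\begin{defn}
{\rm
A {\em cycle at scale} $R>0$, starting from $z_0$, consists of $T$ steps of iteration (\ref{repel}), where
\[
\alpha ~=~ \frac{R^2}{32\kappa\chi^2} \qquad\mbox{and}\qquad T ~=~ \min\{j : h_j\ge\eta\}.
\]
}
\end{defn}

A cycle thus takes one step, of size about $\eta$, along a Goldstein subgradient with prescribed geometric weights. We track its effect using the sets
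\[
\Omega(R) ~=~ \{\bar x+y+w : |y|\le R,~|w|\le64\chi^2R^2\}.
\]
Their width in the $\cV$ directions is of order $R^2$. This is much less than the radius $R^{3/2}$ of the balls over which \cite{lp} averages in Example \ref{flat}.

\begin{lem}[One cycle] \label{cycle}
Suppose that $f$ has mixed growth at $\bar x$, with constants $\kappa,L$ and radius $\bar\rho$, and that
\begin{equation} \label{small}
0 ~<~ R ~\le~ \min\Big\{\frac{\bar\rho}{9\chi},\,\frac{1}{2^{15}\chi^4}\Big\}.
\end{equation}
Then any cycle at scale $R$ starting from $z_0\in\Omega(R)$ satisfies $\rho(z_j)\le9\chi R$ for $0\le j\le T$, and ends with $z_T\in\Omega(\sqrt q\,R)$.
\end{lem}

\pf
Write $z_j=\bar x+y_j+w_j$, and set $B=64\chi^2$, $G=9\chi L$ and $h=h_T$. The parameter values and (\ref{small}) give
\begin{equation} \label{relations}
\alpha L^2=\frac{\kappa R^2}{32}, \qquad \theta B^2R^2=\frac{\alpha\kappa}{64}, \qquad \frac{\theta\eta}{\alpha}=\frac{1}{2^{30}\chi^8R^2}\ge1.
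\end{equation}
Since $h=(1+\theta)h_{T-1}+\alpha$, we deduce $\eta\le h\le2\eta$, and therefore
\begin{equation} \label{hsmall}
hG\le1, \qquad 2\kappa h\le1, \qquad 7hG^2\le\frac{\kappa}{2}.
\end{equation}

We first prove by induction, for $0\le j\le T$, that
\begin{equation} \label{induction}
|y_j-y_0|\le hGR \qquad\mbox{and}\qquad |w_j|\le BR^2.
\end{equation}
These inequalities hold for $j=0$. Whenever they hold, we have $|y_j|\le2R$, so $\rho(z_j)\le9\chi R\le\bar\rho$. Mixed growth then applies at $z_j$, and in particular $|(v_j)_\cU|\le GR$.

Suppose that (\ref{induction}) holds up to some index $j<T$. The first inequality for $j+1$ follows from (\ref{unrolled}). For the second, note that
\[
w_{j+1}-w_j ~=~ -\alpha(v_j)_\cV+\theta(w_j-w_0)
\]
has norm at most $\alpha L+2\theta BR^2\le2\alpha L$. Expanding the square gives
\[
|w_{j+1}|^2 ~\le~ |w_j|^2-2\alpha\ip{v_j}{w_j}+4\theta B^2R^4+4\alpha^2L^2,
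\]
and hence, by (\ref{relations}),
\begin{equation} \label{energy}
|w_{j+1}|^2 ~\le~ |w_j|^2-2\alpha\ip{v_j}{w_j}+\frac{3}{16}\alpha\kappa R^2.
\end{equation}
If $|w_j|\le BR^2/4$, then $|w_{j+1}|\le BR^2/4+2\alpha L\le BR^2/2$. Otherwise $\rho(z_j)\ge4\chi R$, so $L|y_j|\le\frac{\kappa}{2}\rho(z_j)$, and mixed growth shows
\[
\sigma\ip{v_j}{w_j} ~\ge~ \kappa\rho(z_j)^2-L\rho(z_j)|y_j| ~\ge~ \frac{\kappa}{2}\rho(z_j)^2 ~\ge~ 8\kappa\chi^2R^2.
\]
In that case, by (\ref{energy}), the squared norm drops by at least $7\alpha\kappa\chi^2R^2=\frac{7}{32}R^4$. In both cases,
\begin{equation} \label{trap}
|w_{j+1}|^2 ~\le~ \max\Big\{|w_j|^2-\frac{R^4}{5},~\frac{B^2R^4}{4}\Big\},
\end{equation}
which completes the induction.

Since $h\ge\eta\ge\alpha/\theta$, we have $(1+\theta)^T\ge2$, so $T\ge(\log2)/\theta>5B^2$. Repeated use of (\ref{trap}) therefore gives
\[
|w_T| ~\le~ \frac12BR^2 ~\le~ BqR^2.
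\]

It remains to prove $|y_T|^2\le qR^2$. The weights $\lambda_j=\alpha(1+\theta)^{T-1-j}$, for $0\le j<T$, sum to $h$. They are decreasing, with $\lambda_0\le\theta h+\alpha\le2\theta h$, so summation by parts shows
\[
\sum_{j<T}\lambda_j\big(|w_j|^2-|w_{j+1}|^2\big) ~\le~ \lambda_0|w_0|^2 ~\le~ 2\theta hB^2R^4 ~=~ \frac{1}{32}\alpha\kappa hR^2.
\]
Multiplying (\ref{energy}) by $\lambda_j/(2\alpha)$ and summing, we obtain
\begin{equation} \label{work}
\sum_{j<T}\lambda_j\ip{v_j}{w_j} ~\le~ \Big(\frac{1}{64}+\frac{3}{32}\Big)\kappa hR^2 ~\le~ \frac18\kappa hR^2.
\end{equation}
On average, then, the $\cV$ term contributes little to (\ref{aim}), and the $\cU$ term must supply the rest. Specifically, (\ref{induction}) implies $|y_j|^2\ge|y_0|^2-2hGR^2$. Using (\ref{aim}) and $\kappa\le G$, we deduce
\begin{align*}
\ip{v_j}{y_0} &~\ge~ \ip{v_j}{y_j}-hG^2R^2\\
&~\ge~ \kappa|y_j|^2-\sigma\ip{v_j}{w_j}-hG^2R^2\\
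&~\ge~ \kappa|y_0|^2-\sigma\ip{v_j}{w_j}-3hG^2R^2.
\end{align*}
Combining this estimate with (\ref{unrolled}), (\ref{work}) and (\ref{hsmall}) gives
\begin{align*}
|y_T|^2 &~=~ |y_0|^2-2\sum_{j<T}\lambda_j\ip{v_j}{y_0}+|y_T-y_0|^2\\
&~\le~ (1-2\kappa h)|y_0|^2+\frac12\kappa hR^2+7h^2G^2R^2\\
&~\le~ (1-\kappa h)R^2 ~\le~ qR^2,
\end{align*}
as required.
\finpf

\section{Nearly linear convergence} \label{sec-main}

We now concatenate cycles at geometrically decreasing scales.

\begin{alg}[Repelled subgradient method] \label{method} \mbox{} \\
{\rm
The input is a point $x_0\in\X$ and constants $0<\kappa\le L$ and $R_0>0$. Define $\theta$, $\eta$ and $q$ by (\ref{parameters}). For $s=0,1,2,\ldots$, perform a cycle at scale $R_s=q^{s/2}R_0$. The first cycle starts from $x_0$, and each later cycle starts from the final point of its predecessor. Denote by $x_k$ the current point after $k$ subgradient calls in total.
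}
\end{alg}

The step sizes and the cycle lengths depend only on $\kappa$, $L$ and $R_0$. By (\ref{unrolled}), the algorithm therefore has prescribed coefficients.

\begin{thm}[Mixed growth and nearly linear convergence] \label{main} \mbox{} \\
Suppose that a locally Lipschitz function $f\colon\X\to\R$ has mixed growth at $\bar x$, with constants $\kappa,L$ and radius $\bar\rho$. Suppose that $R=R_0$ satisfies (\ref{small}) and that $\rho(x_0)\le R_0$. Then, however the subgradients are chosen, the iterates of Algorithm \ref{method} satisfy
\[
\max\Big\{|x_k-\bar x|^2,~\frac{f(x_k)-f(\bar x)}{2L}\Big\} ~\le~ 81\chi^2\exp\Big(-\frac{\sqrt k}{2^{18}\chi^5}\Big)
\qquad\mbox{for all}~k\ge0.
\]
In particular, the left-hand side is at most $\epsilon\in(0,\frac12)$ after $\mbox{\rm O}\big(\chi^{10}\log^2(\chi/\epsilon)\big)$ subgradient calls, with an absolute implied constant.
\end{thm}

\pf
We have $x_0\in\Omega(R_0)$. By Lemma \ref{cycle} and induction, cycle $s$ starts in $\Omega(R_s)$, and all of its points satisfy $\rho\le9\chi R_s\le\min\{\bar\rho,1\}$.

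Set $\ell_s=\log(1/R_s^2)$. By (\ref{relations}), the length of cycle $s$ is at most
\[
1+\frac{2}{\theta}\log\Big(1+\frac{1}{2^{30}\chi^8R_s^2}\Big) ~\le~ 1+\frac{2}{\theta}\log\frac{1}{2^{29}R_s^2} ~\le~ \frac{2\ell_s}{\theta}.
\]
The numbers $\ell_s$ increase with $s$, and
\[
\ell_s ~=~ \ell_0+s\log(1/q) ~\ge~ (s+1)(1-q).
\]
If the point $x_k$ belongs to cycle $s$, it follows that
\[
k ~\le~ (s+1)\frac{2\ell_s}{\theta} ~\le~ \frac{2\ell_s^2}{\theta(1-q)} ~=~ 2^{36}\chi^{10}\ell_s^2.
\]
Since $\rho(x_k)^2\le81\chi^2e^{-\ell_s}$, the result follows from Proposition \ref{values}.
\finpf

If we fix the number of steps in advance, then a single choice of coefficients serves every function with mixed growth.

\begin{cor}[Universal coefficients] \label{universal}
For each integer $N\ge16$ there is a method of the form (\ref{prescribed}), taking $2N$ steps and with coefficients depending only on $N$, such that the following holds. Suppose that $f$ has mixed growth at $\bar x$, and either $x_0$ is sufficiently close to $\bar x$ or $f$ is convex. Then, for all sufficiently large $N$,
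\[
f(x_{2N})-f(\bar x) ~\le~ \exp\Big(-\frac{\sqrt N}{\log N}\Big).
\]
\end{cor}

\pf
Take $N$ ordinary subgradient steps with step size $\beta=N^{-1/2}$. From the resulting point, take $N$ steps of Algorithm \ref{method}, with the constants $\kappa$, $L$ and $R_0$ replaced by
\[
\kappa_N=\frac{1}{\log\log N}, \qquad L_N=\log\log N, \qquad R_{0,N}=N^{-1/9}.
\]

To analyze the first phase, assume $\bar x=0$ and define $E(x)=|y|^2+\sigma|w|^2$. By (\ref{aim}), there exist $e_0,c>0$ such that
\[
\ip{v}{y+\sigma w} ~\ge~ cE(x) \qquad\mbox{whenever $E(x)\le e_0$ and $v\in\partial f(x)$}.
\]
If $f$ is convex, then by Proposition \ref{values} it grows quadratically on each bounded set. In that case we use $\sigma=1$ in this phase, and the inequality holds for every $e_0$, with $c$ depending on $e_0$. In either case we may suppose $E(x_0)\le e_0$.

For some constant $C$, all points $x$ with $E(x)\le e_0$ and all $v\in\partial f(x)$ now satisfy
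\[
E(x-\beta v) ~\le~ (1-2c\beta)E(x)+C\beta^2.
\]
For large $N$, the iterates therefore stay in this set, and $E(x_N)=\mbox{O}(N^{-1/2})$. Hence $\rho(x_N)=\mbox{O}(N^{-1/8})$. Theorem \ref{main} thus applies to the second phase for all large $N$, with condition number $(\log\log N)^2$, and the result follows.
\finpf

\section{Optimality of the rate} \label{sec-lower}

One might suspect that the square root in Theorem \ref{main} is the price of prescribing the coefficients. In high dimensions it is not. By a {\em deterministic first-order method} we mean any rule that selects each point $x_k$ from the values $f(x_j)$ and subgradients $v_j\in\partial f(x_j)$ returned by an oracle for $j<k$. As in the classical lower bounds \cite{ny,nesterov}, the oracle decides which subgradient to return.

Our construction starts from Nesterov's tridiagonal chain \cite{nesterov}, on which each oracle call reveals one coordinate of a geometrically decaying minimizer. We use a seminorm to delay the $i$th revelation by $i$ calls.

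\begin{thm}[Lower bound] \label{lower}
Fix $\delta\in(0,1]$ and an integer $k\ge1$. Let $D=\lceil\sqrt{2k}\,\rceil$, and suppose $\dim\X\ge D(D+3)$. For any deterministic first-order method starting at $x_0=0$, there exist an orthogonal decomposition $\X=\cU\oplus\cV$ and a function $f=\psi+p$, with a subgradient oracle, such that the following properties hold.
\begin{enumerate}
\item[{\rm (i)}] The function $\psi$ is ${\mathcal C}^{\infty}$-smooth, with $\frac12I\preceq\nabla^2\psi\preceq25I$ everywhere.
\item[{\rm (ii)}] The function $p$ is a seminorm, with $|x_\cV|\le p(x)\le15|x_\cV|$ for all $x$.
\item[{\rm (iii)}] The minimizer $\bar x$ of $\psi$ lies in $\cU$, so also minimizes $f$, and $|\bar x|\le\delta$.
\item[{\rm (iv)}] $f(x_k)-f(\bar x)\ge\delta^2\,16^{-D}$.
\end{enumerate}
\end{thm}

\pf
We first work in $\R^n$, where $n=D(D+3)/2>k$. Label the coordinates $x_{i,t}$, for $1\le i\le D$ and $0\le t\le i$, in lexicographic order. Define linear maps $S$ and $A$ by
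\[
(Sx)_i=x_{i,i} \qquad\mbox{and}\qquad (Ax)_{i,t}=x_{i,t}-2x_{i,t-1} \quad (1\le t\le i),
\]
and let $\cU=\ker A$ and $\cV=\cU^\perp$. The matrix $AA^T$ is tridiagonal, with diagonal entries $5$ and off-diagonal entries $0$ or $-2$. Its eigenvalues thus lie in $[1,9]$, so
\[
|x_\cV| ~\le~ |Ax| ~\le~ 3|x_\cV|.
\]
Any $y\in\cU$ satisfies $y_{i,t}=2^{t-i}y_{i,i}$, so $|y|^2\le\frac43|Sy|^2$. Applying this to $y=x-x_\cV$ shows
\begin{equation} \label{coercive}
|x|^2 ~\le~ \frac83|Sx|^2+\frac{11}{3}|Ax|^2.
\end{equation}

Choose an even ${\mathcal C}^\infty$ function $H\colon\R\to\R$ satisfying $H(r)=r^2/2$ for $|r|\le3$, and $0\le H''\le1$ and $|H'|\le4$ everywhere. Set $\tau_i=\delta4^{-i}$, and define $\phi\colon\R^D\to\R$ by
\[
\phi(s) ~=~ \sum_{i=1}^D\Big(\tau_i^2H\Big(\frac{s_i-s_{i-1}}{\tau_i}\Big)+\frac{c_i}{2}s_i^2\Big),
\]
where $s_0=\delta$, $c_D=3$, and $c_i=\frac94$ for $i<D$. Then $\frac94I\preceq\nabla^2\phi\preceq7I$. At the point $\tau=(\tau_1,\ldots,\tau_D)$, the $i$th partial derivative is $\tau_i(-3+\frac34+\frac94)$ for $i<D$, and $\tau_D(-3+3)$ for $i=D$. Hence $\tau$ minimizes $\phi$.

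Now define
\[
\psi(x)=\phi(Sx)+|Ax|^2, \qquad p(x)=|Ax|+\sum_{i=1}^D\sum_{t=1}^i2^{2-i-t}\,|(Ax)_{i,t}|.
\]
Property (i) follows from (\ref{coercive}) and the bounds on $\nabla^2\phi$ and $A$. Property (ii) holds because the weights $2^{2-i-t}$ sum to at most $4$. The minimizer of $\psi$ is the point $\bar x\in\cU$ with $S\bar x=\tau$, and $|\bar x|^2\le\frac43|\tau|^2\le\delta^2$, so (iii) holds. By strong convexity of $\phi$,
\begin{equation} \label{gap}
x_{D,D}=0 \quad\Rightarrow\quad f(x)-f(\bar x)\ge\tau_D^2=\delta^2\,16^{-D}.
\end{equation}

Let $E_m$ be the span of the first $m$ coordinate vectors. We claim, for $0\le m<n$, that
\begin{equation} \label{chain}
x\in E_m \quad\Rightarrow\quad \partial f(x)\cap E_{m+1}\ne\emptyset.
\end{equation}
Let $(i,t)$ be the label of coordinate $m+1$, and let $s=Sx$. Then $s_l=0$ for $l\ge i$. The $l$th partial derivative of $\phi$ at $s$ therefore vanishes for $l>i$, while the $i$th, which we call $b$, satisfies $|b|\le4\tau_i\le2^{2-2i}$. Each row of $A$ involves two consecutive coordinates, so every row not orthogonal to $x$ lies in $E_{m+1}$. Choosing the subgradient zero for each norm or absolute value in $p$ that vanishes at $x$, we obtain a subgradient of $f$ in the set $be_{i,i}+E_{m+1}$.

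For $t<l\le i$ we have $(Ax)_{i,l}=0$. We may thus add to our subgradient any multiple of the row $e_{i,l}-2e_{i,l-1}$ by a scalar of size at most $2^{2-i-l}$. The scalars $-2^{i-l}b$ qualify, and
\[
be_{i,i}-\sum_{l=t+1}^i2^{i-l}b\,(e_{i,l}-2e_{i,l-1}) ~=~ 2^{i-t}b\,e_{i,t} ~\in~ E_{m+1}.
\]
This proves (\ref{chain}). By applying it with the least possible $m$ for each $x$, we fix a selection $g(x)\in\partial f(x)$ that maps each $E_m$ into $E_{m+1}$.

We finish with the usual resisting oracle \cite{ny}. For a linear isometry $Q\colon\R^n\to\X$ with columns $u_1,\ldots,u_n$, consider the function and subgradient selection
\[
f_Q(x)=f(Q^Tx)+|x-QQ^Tx|^2, \qquad g_Q(x)=Qg(Q^Tx)+2(x-QQ^Tx).
\]
Properties (i), (ii) and (iii) hold for $f_Q$, with $Q\cV$ in place of $\cV$. For $j=0,1,\ldots,n-1$, once the method has selected $x_j$, choose a unit vector $u_{j+1}$ orthogonal to $x_0,\ldots,x_j$ and to $u_1,\ldots,u_j$. This is possible since $\dim\X\ge2n$. All later columns are also orthogonal to $x_j$, so $Q^Tx_j\in E_j$. By (\ref{chain}), the responses $f_Q(x_j)$ and $g_Q(x_j)$ depend only on the columns already chosen, so the construction is consistent. Since $k<n$, the last coordinate of $Q^Tx_k$ is zero, and (\ref{gap}) gives (iv).
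\finpf

The functions in Theorem \ref{lower} satisfy $\rho(x_0)\le\delta$ and
\[
\frac14\rho(x)^2 ~\le~ f(x)-f(\bar x) ~\le~ 28\rho(x)^2 \qquad\mbox{whenever}~\rho(x)\le1.
\]
By Proposition \ref{convex}, they have mixed growth with absolute constants. Taking $\delta$ to be a small absolute constant, we see from Theorems \ref{main} and \ref{lower} that the dimension-free deterministic complexity of this class is $\Theta(\log^2(1/\epsilon))$. In contrast, a function of either type (i) or type (ii) alone can be minimized at a linear rate.

These functions also satisfy the hypotheses of Proposition \ref{manifold}, with $\M=\cU$, $C=25$ and $\mu=\frac12$, within distance $\frac{1}{50}$ of $\bar x$. The lower bound therefore applies to the active manifold setting too.

\section{Limits of prescribed coefficients} \label{sec-limits}

In fixed dimension, adaptive methods can converge linearly: for convex functions, cutting plane methods do. The iterates of a method with prescribed coefficients cannot, even on the functions in Example \ref{model}.

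\begin{prop}[No linear rate in the plane] \label{nolinear}
There are no coefficients $h_{kj}$ and constants $\delta,C>0$ and $\xi\in(0,1)$ such that the method (\ref{prescribed}) satisfies $|x_k|\le C\xi^k$ for all $k$, for every function in Example \ref{model} with $1\le\lambda\le2$, every initial point with $|x_0|\le\delta$, and every choice of subgradients.
\end{prop}

\pf
See Appendix \ref{app-linear}.
\finpf

Example \ref{flat} shows that Goldstein flatness need not obstruct fast convergence with prescribed coefficients. In the other direction, its absence does not compensate for degeneracy. Consider the function
\begin{equation} \label{degenerate}
f(y,w) ~=~ \frac12(y^2+w^2)+\max\big\{0,\min\{y,w\}\big\}.
\end{equation}
It grows quadratically at the origin, and is a continuous selection of three quadratics whose gradients there are affinely independent. By \cite[Theorem 7.2]{lp}, it is not Goldstein flat. It satisfies every hypothesis of Proposition \ref{piecewise} except (\ref{sharp}).

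\begin{prop}[Degeneracy and slow convergence]
For any method (\ref{prescribed}) applied to the function (\ref{degenerate}), any $\delta>0$ and any $k\ge1$, there exist an initial point with $|x_0|\le\delta$ and a choice of subgradients such that
\[
|x_k| ~\ge~ \frac{1}{k+1/\delta}.
\]
\end{prop}

\pf
Let $e=(1,0)$. Taking limits of gradients from the region $w<0$ shows $x\in\partial f(x)$ for every multiple $x$ of $e$. Taking limits from the region $0<y<w$ shows $e\in\partial f(0)$.

For any real sequence $(b_j)$, the recursion
\[
t_i ~=~ -\sum_{j<i}h_{ij}(t_j+b_j) \qquad (i=0,1,2,\ldots)
\]
has a unique solution, which depends linearly on that sequence. Write $t_k=\sum_{j<k}r_jb_j$.

Suppose first that $b_j=1$ for one index $j<k$, and that the other entries vanish. Then $t_j=0$, so the points $x_i=t_ie$ and the subgradients $v_i=(t_i+b_i)e$ form a valid run from the origin. This run has $|x_k|=|r_j|$. Suppose next that $b_j=\delta$ for all $j$. Then $x_i=v_i=(t_i+\delta)e$ is a valid run from $\delta e$, with $|x_k|=\delta|1+\sum_jr_j|$. If $\Delta$ is the largest of these $k+1$ errors, the triangle inequality gives $1\le\Delta/\delta+k\Delta$.
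\finpf

\appendix
\section{Appendix: Proof of Proposition \ref{manifold}} \label{app-manifold}

Assume $\bar x=0$ and $f(0)=0$, and let $\cU$ be the tangent space to $\M$ at $0$. Since $\nabla_\M f(0)=0$, the first hypothesis with $p=0$ gives $|v_\cU|\le C|x|$ for $v\in\partial f(x)$. This proves (\ref{size}).

Near $0$, the manifold consists of the points $u+\varphi(u)$ for $u\in\cU$, where $\varphi\colon\cU\to\cV$ is $\Ct$-smooth. Both $\varphi$ and the $\Ct$ function $F(u)=f(u+\varphi(u))$ vanish at $0$ along with their first derivatives. Hence
\begin{equation} \label{euler}
D\varphi(u)u=2\varphi(u)+\mbox{o}(|u|^2), \qquad DF(u)u=2F(u)+\mbox{o}(|u|^2).
\end{equation}

Given a small point $x=y+w$, write $p=P_\M(x)=u+\varphi(u)$ and $n=x-p$, and abbreviate $\rho(x)$ to $\rho$. We have
\[
|p|\le2|x|=\mbox{O}(\rho), \qquad |n|\le|w-\varphi(y)|=\mbox{O}(\rho^2).
\]
Since $n$ is normal to $\M$ at $p$, we also have $n_\cU=-D\varphi(u)^*n_\cV=\mbox{O}(\rho^3)$.

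The vector $t=u+D\varphi(u)u$ is tangent to $\M$ at $p$. By (\ref{euler}),
\[
y+2w ~=~ u+2\varphi(u)+2n-n_\cU ~=~ t+2n+\mbox{o}(\rho^2).
\]
For any $v\in\partial f(x)$, the first hypothesis and (\ref{euler}) give
\[
\ip{v}{t} ~=~ \ip{\nabla_\M f(p)}{t}+\mbox{O}(|n||t|) ~=~ DF(u)u+\mbox{O}(\rho^3) ~=~ 2f(p)+\mbox{o}(\rho^2).
\]
Quadratic growth and the second hypothesis now show
\[
\ip{v}{y+2w} ~\ge~ 2\gamma|p|^2+2\mu|n|-\mbox{o}(\rho^2).
\]
Finally,
\[
\rho^2 ~\le~ 2|p|^2+2|n|^2+|\varphi(u)|+|n| ~=~ \mbox{O}(|p|^2+|n|),
\]
so (\ref{aim}) holds near $0$ with $\sigma=2$.

\section{Appendix: Proof of Proposition \ref{nolinear}} \label{app-linear}

Suppose that such coefficients and constants exist, and write $\epsilon_k=C\xi^k$.

We first bound the coefficients. Start at the origin, and return the subgradient zero at all times before $j$, and the subgradient $(0,1)$ at time $j$. All later subgradients have second component in $[-1,1]$. The second coordinate of $x_k$ therefore shows
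\[
|h_{kj}| ~\le~ \epsilon_k+\sum_{j<i<k}|h_{ki}| \qquad (j<k).
\]
Downward induction on $j$ gives $|h_{kj}|\le2^{k-1-j}\epsilon_k$.

Next, start at the point $(\delta,0)$. The first coordinate of $x_k$ is $\delta p_k(\lambda)$, where the polynomials $p_k$ are defined by
\[
p_k(\lambda) ~=~ 1-\lambda\sum_{j<k}h_{kj}p_j(\lambda).
\]
Thus $p_k(0)=1$, and $|p_k|\le\epsilon_k/\delta$ on $[1,2]$. For complex $\lambda$, the sums $\Sigma_k=\sum_{j\le k}2^{-j}|p_j(\lambda)|$ satisfy
\[
\Sigma_k ~\le~ (1+|\lambda|\epsilon_k)\Sigma_{k-1}+2^{-k}.
\]
Since $(\epsilon_k)$ is summable, the functions $2^{-k}p_k$ are uniformly bounded on each bounded subset of the complex plane.

Consider the functions
\[
\Phi_k(\zeta) ~=~ p_k\Big(\frac32+\frac14\big(\zeta+\zeta^{-1}\big)\Big),
\]
which are holomorphic for $\zeta\ne0$. On the unit circle we have $|\Phi_k|\le\epsilon_k/\delta$. At the point $\zeta_0=-3-2\sqrt2$ we have $\Phi_k(\zeta_0)=1$. On any circle $|\zeta|=r>|\zeta_0|$ we have $|\Phi_k|\le C_r2^k$, for a constant $C_r$ independent of $k$. With $\omega=\log|\zeta_0|/\log r$, Hadamard's three circles theorem gives
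\[
0 ~\le~ (1-\omega)\log(\epsilon_k/\delta)+\omega\log(C_r2^k).
\]
Dividing by $k$ and letting $k\to\infty$ shows $0\le(1-\omega)\log\xi+\omega\log2$. Letting $r\to\infty$ then forces $\xi\ge1$, a contradiction.

\end{document}
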